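# Multivariate Outlier Identification Rules Without Masking

Claude

*Autonomous unpublished manuscript*

A high masking breakdown point keeps outliers from hiding arbitrarily remote points, but not from hiding one another. We ask whether masking can be removed altogether. Call an identifier *stable* if, whenever it finds no outlier in a sample, adding a limited number of points from its outlier region leaves that region exactly unchanged. We construct affine equivariant identifiers that are stable when up to $n-p-1$ points are added to $n$ observations in dimension $p$. This is the most possible for $p\ge2$. We then ask whether a stable identifier can agree asymptotically with the classical Mahalanobis rule on normal samples, so that many outliers are no harder to identify than one. For $p=o(n)$ and outlier fractions up to $1/(2\sqrt3)\approx.289$, the answer changes from yes to no at $p=(2-2/\sqrt3)^{2/3}n^{2/3}(\log n)^{1/3}$. For larger fractions below $1/2$, we locate the change up to a constant factor.

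KEY WORDS: Affine equivariance; High dimension; Masking; Outlier identification; Swamping.

## 1. INTRODUCTION

An outlier is masked if it would be found on its own but escapes in the company of others. The usual remedy is to measure distances with robust estimators. Becker and Gather (1999) justified this by bounding the masking breakdown point of an identifier in terms of the breakdown points of its estimators. Their criterion, however, registers only the masking of arbitrarily remote points.

*Example 1.* Take the 18 regular observations of Becker and Gather's first example,

$$\begin{array}{rrrrrrrrr}-2.21&-1.84&-.95&-.91&-.36&-.19&-.11&-.10&.18\\ .30&.31&.43&.51&.64&.67&.72&1.22&1.35,\end{array}$$

and identify $x$ if $|x-\mathrm{med}|/\mathrm{MAD}>6$. Nothing is identified, and the values 3.3, 8.1, and 17.6 all lie in the outlier region. If 3.3 alone is added, it scores 7.14 and is found. If all three are added, its score drops to 5.98. Thus two correctly identified outliers mask a third, although both estimators have high breakdown points.

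Earlier work measures such effects. Davies and Gather (1993) introduced masking and swamping breakdown points, which Serfling and Wang (2014) generalized. Costa and Hennig (2026) gave a breakdown theorem for mixed-type data. Becker and Gather (2001) simulated the largest nonidentifiable outlier. Riani, Atkinson, and Cerioli (2009) and Cerioli (2010) calibrated robust rules to have nearly the right level on clean data. We have not found the question of whether the effect can be made exactly zero, nor of what this would cost.

Our construction uses several known ideas. Subsets that reproduce themselves under an outlier rule are the fixed point clusters of Hennig (2003). The smallest distance of an excluded observation is the statistic monitored by the forward search (Riani et al. 2009). Monotonicity of leverage was used by Dunagan and Vempala (2004) and Brown, Hopkins, and Smith (2023) to obtain a unique largest outlier-free subset. Our first nesting argument is that of single linkage clustering; for monotone linkages, see Kempner, Mirkin, and Muchnik (1997).

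Section 2 defines stability, and Section 3 shows that stable identifiers exist. Section 4 contains the main results, on the dimensions in which stability is compatible with the classical rule. Proofs are collected in the Appendix.

## 2. STABLE OUTLIER IDENTIFICATION

Samples are unordered finite families of points in $\mathbb R^p$, with repetitions allowed. An *identifier* assigns to each sample $Z$ of size at least $p+2$ a region $\mathrm{OR}(Z)$, and it identifies the observations lying there. Fix $\alpha\in(0,1)$ and put $\alpha_N=1-(1-\alpha)^{1/N}$. The normalizing condition of Becker and Gather (1999) is

$$P(\text{no observation of a normal sample is identified})=1-\alpha.\tag1$$

For $x\in\mathbb R^p$, write $z=(1,x^T)^T$. For a sample $A$ of size $n$, with mean $\bar x_A$ and covariance $S_A$, let $M_A=\sum_{x\in A}zz^T$ and

$$h_A(x)=z^TM_A^{-1}z=\frac1n+\frac{(x-\bar x_A)^TS_A^{-1}(x-\bar x_A)}{n-1}.$$

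Put $h_A\equiv\infty$ if $M_A$ is singular. Then

$$C\subseteq A\quad\Longrightarrow\quad h_A\le h_C.\tag2$$

The *Wilks region* of $A$ is

$$W(A)=\{x:h_A(x)>\theta_n\},\qquad\theta_n=\frac1n+\frac{(n+1)p}{n(n-p)}F_{p,n-p;1-\alpha_{n+1}}.$$

The *classical rule* identifies $x\in Z$ exactly when $x\in W(Z\setminus x)$ (Wilks 1963; Penny 1996). So $W(A)$ consists of the points that this rule would find if they were added to $A$ alone.

Let $K$ be a nondecreasing integer function with $1\le K(n)\le n-p-1$ for $n\ge p+2$. An identifier is *$K$-stable* if

$$\mathrm{OR}(A\cup Y)=\mathrm{OR}(A)$$

for every sample $A$ in which it identifies nothing and every sample $Y$ of at most $K(|A|)$ points in $\mathrm{OR}(A)$. Then no point of $Y$ is masked and no point of $A$ is swamped. If $\mathrm{OR}(A)$ contains the $\delta$ outlier region of the model, Becker and Gather's masking point is the same with $K(|A|)$ added $\delta$ outliers as with none.

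An outlier fraction $\varepsilon\in(0,1/2)$ corresponds to

$$K_\varepsilon(n)=\min\{\lceil\varepsilon n/(1-\varepsilon)\rceil,\ n-p-1\}.$$

## 3. THE EXISTENCE OF STABLE IDENTIFIERS

A *split* of $A$ is a partition $(C,D)$ of $A$ with $1\le|D|\le K(|A|)$. Given constants $c_n$, define

$$\gamma(A)=\max_{(C,D)}\ \min_{x\in D}h_C(x),\qquad t_1(A)=\max\{c_{|A|},\gamma(A)\}.$$

Thus $\gamma(A)$ is the widest gap inside $A$.

For any threshold function $t$, let $E(A)=\{x:h_A(x)\le t(A)\}$. A subsample $A$ of $Z$ is a *closed part* of $Z$ if

- $|A|\ge p+2$ and $|Z\setminus A|\le K(|A|)$, and
- no observation of $Z\setminus A$ lies in $E(A)$.

The whole sample is always a closed part. For the thresholds used here, the closed parts turn out to be nested. We write $A(Z)$ for the smallest and define

$$\mathrm{OR}(Z)=\mathbb R^p\setminus E(A(Z)).\tag3$$

With $t=t_1$, this identifier is denoted by $\mathrm{OR}_1$.

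**Theorem 1.**

(a) For all $p$, $K$, and $(c_n)$, the identifier $\mathrm{OR}_1$ is well defined, affine equivariant, and $K$-stable. It identifies exactly the observations in $Z\setminus A(Z)$. If $Z$ is in general position, then $E(A(Z))$ is a bounded ellipsoid. For sufficiently large constants $c_n$, the probability in (1) is at least $1-\alpha$ at every sample size.

(b) Let $p\ge2$. Suppose an affine equivariant identifier identifies nothing in a sample $A$ of size $n$ in general position, and $\mathbb R^p\setminus\mathrm{OR}(A)$ is bounded. Then some $n-p$ points of $\mathrm{OR}(A)$ change the region when added to $A$.

With $k$ added points and $N=n+k$, the condition $k\le n-p-1$ reads $k<[(N-p+1)/2]$. Stability is therefore available for every number of outliers below the masking breakdown point that Becker and Gather obtained for S estimators.

*Example 2 (Continuing Example 1).* Let $K(n)=\min\{3,n-2\}$ and $c_n=.75$. The 18 observations have $\gamma=.732$, attained at $D=\{-2.21,-1.84\}$. Hence $\mathrm{OR}_1$ identifies nothing, and its region is the complement of $[-3.30,3.27]$. The region stays the same when 3.3, 8.1, and 17.6, or any other three of its points, are added.

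## 4. RELATIONS BETWEEN STABILITY AND THE CLASSICAL RULE

The threshold $t_1$ may be much larger than $\theta_n$. We now lower it to $\theta_n$ on samples whose parts resemble each other.

For a split $(C,D)$ of $A$ with $M_C$ nonsingular, let $n=|A|$, $m=|C|$, $j=|D|$, and

$$V=M_C^{-1/2}M_DM_C^{-1/2},\qquad G=\frac mnI-(I+V)^{-1},\qquad a=\frac mj\operatorname{tr}V=\frac mj\sum_{x\in D}h_C(x).$$

Further, let

$$i_m=\lceil m/(\sqrt p\,\log^2m)\rceil,\qquad s_m=\sqrt p\,(\log m)^{1/4},\qquad\Gamma_m=p^2/m+s_m.$$

We call $A$ *homogeneous* if every split has $M_C$ nonsingular and satisfies

$$a\le m\theta_\nu\quad\text{for }m\le\nu\le m+i_m,\tag{H1}$$

and every split with $j>i_m$ also satisfies

$$a+s_m+\Gamma_m\le\nu\theta_\nu\quad\text{for }m\le\nu\le n,\tag{H2}$$

$$-\frac nm\operatorname{tr}G\le s_m,\qquad\|G\|_F^2\le\frac{jm^2}{n^3}\Gamma_m,\qquad\Big\|V-\frac jmI\Big\|_F^2\le\frac{jn}{m^2}\Gamma_m.\tag{H3}$$

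Take $c_n=\max\{\theta_m:n-K(n)\le m\le n\}$. Put $t_2(A)=\theta_n$ if $A$ is homogeneous and $t_2(A)=t_1(A)$ otherwise. Let $\mathrm{OR}_2$ be the identifier (3) for $t=t_2$.

In what follows, $X$ is a sample of size $n\to\infty$ from $\mathrm N(\mu,\Sigma)$, the dimension $p$ may depend on $n$, and

$$\tau_n=\frac{p^{3/2}}{n\sqrt{\log n}},\qquad\tau^*=2-\frac2{\sqrt3}\approx.845.$$

**Theorem 2.** For all $p$ and $K$, the identifier $\mathrm{OR}_2$ is well defined, affine equivariant, and $K$-stable. Let $K=K_\varepsilon$ with fixed $\varepsilon\in(0,1/2)$, and suppose that

$$\limsup\tau_n<\min\{\tau^*,\,2(1-2\varepsilon)\}.$$

Let $X^*$ consist of the observations of $X$ that the classical rule does not identify. Then $P(X^*=X)\to1-\alpha$. With probability tending to 1,

$$\mathrm{OR}_2(X\cup Y)=W(X^*)$$

simultaneously for all $Y\subset W(X^*)$ with $|Y|+|X\setminus X^*|\le K_\varepsilon(|X^*|)$, and the identified observations are exactly those of $Y$ and $X\setminus X^*$.

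In this range, which includes every fixed $p$, stability costs nothing asymptotically. Condition (1) holds in the limit. The outliers need not be remote or random: they may be chosen after seeing $X$, just outside its Wilks ellipsoid.

In higher dimensions, no procedure can do the same. A *rule* is any measurable map that selects a subsample from an unordered sample. It need not be equivariant, and it may depend on $n$, $\mu$, and $\Sigma$.

**Theorem 3.** Let $p=o(n)$, $\liminf\tau_n>\tau^*$, and $k_n/p\to\infty$. For every sequence of rules, with probability tending to 1 there is a sample $Y\subset W(X)$ with $|Y|\le k_n$ such that the rule misclassifies at least $p$ observations of $X\cup Y$. Here an observation is misclassified if it is in $Y$ and not selected, or in $X$ and selected.

The proof couples two normal samples that differ in $O(p)$ observations. Each finds all the unshared observations of the other in its Wilks region. The coupling raises squared distances by almost $p^2/n$. This must cover the gap between the largest and the $p$th largest squared distance, which near the threshold is about $\tau^*\sqrt{p\log n}$.

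**Corollary 1.** Let $0<\varepsilon\le1/(2\sqrt3)$, $p=o(n)$, and $\tau_n\to\tau\in[0,\infty]$. Let $\pi_n$ be the probability that a rule selects exactly $Y$ from $X\cup Y$ for all $Y\subset W(X)$ with $|Y|\le\varepsilon(n+|Y|)$. If $\tau<\tau^*$, then $\pi_n\to1-\alpha$ for $\mathrm{OR}_2$ with $K=K_\varepsilon$. If $\tau>\tau^*$, then $\pi_n\to0$ for every rule.

Stability does not concern added points outside the outlier region. The last result covers arbitrary points, in terms of Becker and Gather's criterion.

**Theorem 4.** Let $K=K_\varepsilon$, let $A_0$ be a sample of size $n$ in general position, and let $N=n+k$ with

$$k\le\min\{\varepsilon N,\ (1-2\varepsilon)N-p-3\}.$$

Then, for both $\mathrm{OR}_1$ and $\mathrm{OR}_2$, the sets $\mathbb R^p\setminus\mathrm{OR}(A_0\cup Y)$ lie in one bounded set as $Y$ ranges over all samples of size $k$.

For $p=o(n)$, the masking breakdown point is thus asymptotically at least $\min\{\varepsilon,1-2\varepsilon\}$. This equals $\varepsilon$ throughout the range of Corollary 1.

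Two matters remain open. For $\varepsilon>1/(2\sqrt3)$, we do not know what happens when $2(1-2\varepsilon)\le\tau\le\tau^*$. Also, both identifiers are defined by a search over subsamples, and we give no efficient algorithm.

## APPENDIX: PROOFS

### Proof of Theorem 1

(a) Suppose that $A$ and $B$ are closed parts of $Z$, neither containing the other, with $|B|\le|A|$. Put $C=A\cap B$. Then

$$1\le|B\setminus C|\le|A\setminus C|\le|Z\setminus B|\le K(|B|)\le K(|A|),$$

so $C$ defines a split of both $A$ and $B$. Since $A$ is closed, (2) gives

$$\min_{x\in A\setminus C}h_C(x)\le t_1(A)<\min_{y\in B\setminus C}h_A(y)\le\min_{y\in B\setminus C}h_C(y).$$

Exchanging $A$ and $B$ gives the opposite strict inequality. Hence the closed parts are nested.

For $x\in A$, we have $h_A(x)\le h_{A\setminus x}(x)\le t_1(A)$. So $A\subset E(A)$, and the identified observations are those of $Z\setminus A(Z)$. Equivariance follows from the affine invariance of $h$. In general position, every $M_C$ is nonsingular because $|C|\ge p+1$, so the ellipsoid is bounded.

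Suppose nothing is identified in $A$, so that $A$ is its own smallest closed part. Let $Y\subset\mathrm{OR}(A)$ with $|Y|\le K(|A|)$. Then $A$ is a closed part of $A\cup Y$. A smaller closed part would be contained in $A$, and would be a closed part of $A$. Thus $A(A\cup Y)=A$, which proves stability.

Finally, an identification in a normal sample of size $N$ requires a subsample $A$ of size $\nu\ge N/2$ and an observation $x\notin A$ with $h_A(x)>c_\nu$. There are at most $N2^N$ such pairs. It suffices to choose $c_\nu$ so that each of these events has probability at most $\alpha/(2\nu4^\nu)$.

(b) We adapt the argument of Davies (1987). Let $\{f=0\}$ be the hyperplane through $p$ points of $A$, with $f$ affine, and let $D$ consist of the other $n-p$ points. Take $v\ne0$ parallel to the hyperplane and put $Tx=x+sf(x)v$. For large $s$, both $TD$ and $T^{-1}D$ lie in $\mathrm{OR}(A)$.

If neither changed the region when added to $A$, equivariance would give

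$$\mathrm{OR}(A)=\mathrm{OR}(A\cup TD)=T\,\mathrm{OR}(A\cup T^{-1}D)=T\,\mathrm{OR}(A)\supset D.$$

But nothing is identified in $A$. ∎

### Proof of Theorem 2

*Step 1: Stability.* Let $A,B,C$ be as in the proof of Theorem 1(a), with $m=|C|$. We again derive a contradiction. If neither $A$ nor $B$ is homogeneous, the earlier argument applies.

Suppose exactly one is homogeneous. Sizes play no role in this case, so call it $A$. By (H1), some $x\in A\setminus C$ has $h_B(x)\le h_C(x)\le\theta_m\le t_2(B)$. So $B$ is not closed.

Suppose both are homogeneous. Let $|A|=n=m+j$ and $|B|=\nu=m+i$, with $i\le j$. If $i\le i_m$, then (H1) gives $x\in A\setminus C$ with $h_B(x)\le h_C(x)\le\theta_\nu$, and $B$ is not closed.

If $i>i_m$, use subscripts to distinguish the two splits. Since $(I+V_B)^{-1}=(m/\nu)I-G_B$,

$$\begin{aligned}\frac\nu j\sum_{x\in A\setminus C}h_B(x)&=\frac\nu j\operatorname{tr}\{(I+V_B)^{-1}V_A\}\\&=a_A-\frac\nu m\operatorname{tr}G_B-\frac\nu j\operatorname{tr}\Big\{G_B\Big(V_A-\frac jmI\Big)\Big\}\\&\le a_A+s_m+\Gamma_m\Big(\frac{i/\nu}{j/n}\Big)^{1/2}\le\nu\theta_\nu.\end{aligned}$$

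Here we used the Cauchy–Schwarz inequality with (H3), then $i/\nu\le j/n$ and (H2). Again $B$ is not closed. So the closed parts are nested.

For homogeneous $A$, condition (H1) with $j=1$ gives $A\subset E(A)$. Equivariance and stability now follow as before. Moreover, (H1) shows that a homogeneous sample has no proper closed part $C$, because $t_2(C)\ge\theta_{|C|}$. Therefore

$$A\text{ homogeneous}\ \Longrightarrow\ \mathrm{OR}_2(A)=W(A),\text{ and nothing is identified in }A.\tag{A.1}$$

*Step 2: Single observations.* Take $\mu=0$ and $\Sigma=I$. Put

$$\ell=\log n,\qquad\sigma=1+\sqrt{p/\ell},\qquad q_\nu=\chi^2_{p;1-\alpha_\nu},\qquad q=q_n.$$

Note that $p+\ell\asymp\sigma^2\ell$. We write "whp" for "with probability tending to 1". Error terms are uniform over observations and splits.

By Stirling's formula, the $\chi^2_p$ density satisfies $f(y)\asymp\sqrt p\,y^{-1}e^{-J(y)}$, where $J(y)=\{y-p-p\log(y/p)\}/2$. Also $-f'(y)/f(y)=(y-p+2)/(2y)$. Hence, where $y-p\asymp\sigma\ell$, the hazard rate is of order $1/\sigma$, and the logarithm of the tail probability is $-J(y)+O(\log\ell)$.

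We have $J(y)\asymp(y-p)^2/y$ for $y>p$, and $J(y)\sim(y-p)^2/(4p)$ as $y/p\to1$. It follows that $q-p\asymp\sigma\ell$, and that

$$\chi^2_{p;1-\beta}=p+(2\sqrt u+o(1))\sqrt{p\ell}\quad\text{if }p/\ell\to\infty\text{ and }\log(1/\beta)\sim u\ell,\ u>0.\tag{A.2}$$

The hazard rate gives $q_\nu=q+O(\sigma)$ for $\nu\asymp n$ and $q_\nu=q+o(\sigma)$ for $\nu\sim n$. It also gives

$$P\big(\text{some }x\in X\text{ has }\big||x|^2-q\big|\le\delta\sigma\big)=O(\delta),\qquad0<\delta\le1.\tag{A.3}$$

We also use Lemma 1 of Laurent and Massart (2000): each of the events $\chi^2_d-d>2\sqrt{du}+2u$ and $d-\chi^2_d>2\sqrt{du}$ has probability at most $e^{-u}$. In particular, whp $|x|^2=p+O(\sigma\ell)$ for all $x\in X$.

Let $p=o(n)$ and $\nu\asymp n$. For a normal sample $A$ of size $\nu$ and an independent normal $x$, we have $h_A(x)=1/\nu+|x-\bar x_A|^2/U$, where $U\sim\chi^2_{\nu-p}$ is independent of the numerator. Except with probability $o(1/n)$,

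$$U=(\nu-p)\{1+O(\ell/\sqrt n)\},\qquad|x^T\bar x_A|\le|x|\ell/\sqrt n,\qquad|\bar x_A|^2=O((p+\ell^2)/n).$$

With $\Delta=(p+\ell)\ell/\sqrt n$, we obtain, whp for all $x\in X$,

$$\nu\theta_\nu=1+\frac{\nu q_\nu}{\nu-p}+O(\Delta)+o(\sigma),\qquad nh_{X\setminus x}(x)=1+\frac{n|x|^2}{n-p}+O(\Delta).\tag{A.4}$$

In the rest of this proof, $\tau_n$ is bounded. Hence $p\le n^{2/3+o(1)}$, $p^2/n=O(\sigma\ell)$, and $\Delta=o(\sigma)$. Using $h_X(x)=h_{X\setminus x}(x)/\{1+h_{X\setminus x}(x)\}$, we get

$$\begin{aligned}\nu\theta_\nu&=q_\nu+1+p^2/\nu+o(\sigma),\\nh_{X\setminus x}(x)&=|x|^2+1+p^2/n+o(\sigma),\\nh_X(x)&=|x|^2+1+o(\sigma).\end{aligned}\tag{A.5}$$

*Step 3: Bounds for all splits of $X$.* Let $b=m/n$, so that $b\ge(1-2\varepsilon)/(1-\varepsilon)-o(1)$. Let $L=\log(e^2n/j)$, and let $R$ be the mean of $|x|^2$ over $D$. There are at most $e^{j(L-1)}$ sets $D$ of size $j$. The Laurent–Massart bounds with $d=jp$ and $u=jL$ show that whp

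$$-2\sqrt{pL}\le R-p\le2\sqrt{pL}+2L\quad\text{whenever }j\ge\sqrt n.\tag{A.6}$$

Let $g_1,\dots,g_{p+1}$ be the eigenvalues of $G$. Then $M_X^{-1}M_C$ has eigenvalues $b-g_k$, and $M_X^{-1}M_D$ has eigenvalues $j/n+g_k$. By (A.5),

$$(n/j)\operatorname{tr}G=R-p+o(\sigma).\tag{A.7}$$

We need two standard facts (Vershynin 2018, Theorems 4.6.1 and 8.3.23).

- For a fixed subsample $D$, including $D=X$, we have $\|M_D-|D|I\|_{op}=O_P(\sqrt{np})$.
- Empirical frequencies of slabs, a class of VC dimension $O(p)$, are uniformly within $O_P(\sqrt{p/n})$ of their probabilities.

For a small constant $\eta_0>0$, therefore, whp every slab $\{|u^Tz|\le\eta_0\}$ with $|u|=1$ holds fewer than $m/2$ observations. Then $M_C\succeq(m\eta_0^2/2)I$ and $M_X\preceq2nI$. So whp all splits have $b-g_k\ge\eta$ for a constant $\eta>0$.

Put $e_j=\log\ell$ if $j>n/\ell^9$ and $e_j=0$ otherwise. We claim that whp, for all splits and $s=0,1,2$,

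$$\frac nj\sum_kg_k^2\Big(\frac b{b-g_k}\Big)^s\le\frac{bp^2}n+o(\sigma)+O(e_j).\tag{A.8}$$

The hat matrix of $X$ is $H=QQ^T$, where $Q$ has first column $n^{-1/2}\mathbf1$ and its other columns form a uniform orthonormal $p$-frame in $\mathbf1^\perp$. The $g_k$ are the eigenvalues of $Q_D^TQ_D-(j/n)I$, where $Q_D$ holds the rows in $D$. This matrix is a 2-Lipschitz function of $Q$ in Frobenius norm. Hence so are

$$f_1=\Big(\sum_kg_k^2\Big)^{1/2},\qquad f_2=\Big(\sum_k(|g_k|-\rho)_+^2\Big)^{1/2},$$

the latter being the distance to the operator norm ball of radius $\rho$. Take $\rho$ to be a large multiple of $\sqrt{p/n}$. By the first standard fact, $f_2$ then has median 0.

Exchangeability and $H^2=H$ give $(n-1)EH_{12}^2=(p+1)/n-EH_{11}^2$. Therefore

$$Ef_1^2=jEH_{11}^2+j(j-1)EH_{12}^2-\frac{(p+1)j^2}{n^2}\le\frac{jm}{n-1}EH_{11}^2\le\frac{jm(p+2)^2}{(n-1)n^2}.$$

The last step uses $H_{11}=1/n+(1-1/n)\,\mathrm{Beta}(p/2,(n-1-p)/2)$.

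A 1-Lipschitz function of the frame deviates from its median by more than $u$ with probability at most $\kappa e^{-nu^2/\kappa}$, for an absolute constant $\kappa$. This follows from concentration on $SO(n-1)$ (Meckes 2019, Theorem 5.17). Take $u$ to be a large multiple of $\sqrt{jL/n}$ and sum over all $D$. Since $p\sqrt{\ell/n}=o(\sigma)$, whp

$$(n/j)f_1^2\le bp^2/n+o(\sigma)+O(L),\qquad(n/j)f_2^2=O(L).$$

In (A.8), the terms with $|g_k|\le2\rho$ sum to at most $\{1+O(\rho)\}f_1^2$, and the others to at most $4\eta^{-2}f_2^2$. As $\rho p^2/n=o(\sigma)$, this proves (A.8) with $O(L)$ in place of $O(e_j)$. Three cases remain to be distinguished.

- If $j>n/\ell^9$, then $L=O(\log\ell)$.
- If $p>\ell^4$, then $L=o(\sigma)$.
- Otherwise $f_1\le\sum_{x\in D}h_X(x)+\sqrt{p+1}\,j/n=O(j\ell^4/n)$, so the left side of (A.8) is $O(1/\ell)$.

This proves the claim.

*Step 4: Homogeneity.* Fix $\delta>0$. We show that whp $X$ is homogeneous if $\max_{x\in X}|x|^2\le q-\delta\sigma$.

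The eigenvalues of $V-(j/m)I$ are

$$\frac{g_k}{b(b-g_k)}=\frac{g_k}{b^2}+\frac{g_k^2}{b^2(b-g_k)}.$$

So (A.7) and (A.8) with $s=1$ give

$$a\le p+1+(R-p)/b+p^2/m+o(\sigma)+O(e_j).\tag{A.9}$$

*Condition (H1).* Since $(p+\ell)i_m/m=o(\sigma)$, its right side is $q_m+1+p^2/m+o(\sigma)$ by (A.5). If $j\le n/\ell^9$, then $R\le q-\delta\sigma$ and (A.9) give $a\le q_m+1+p^2/m-\delta\sigma+o(\sigma)$. If $j>n/\ell^9$, then (A.6) gives $R-p=o(\sigma\ell)$, whereas $q_m-p\asymp\sigma\ell$. In both cases (H1) holds.

*Condition (H3).* We have $j>i_m\ge\sqrt n$. By (A.6) and (A.7),

$$-(n/m)\operatorname{tr}G\le(j/m)\{2\sqrt{pL}+o(\sigma)\}=O(\sqrt p)=o(s_m).$$

The other two inequalities follow from (A.8) with $s=0$ and $s=2$, because $\sigma+\log\ell=o(s_m)$.

*Condition (H2).* Its right side is at least $q+p^2/n-O(\sigma)$, and $s_m=o(\sigma\ell)$. By (A.9), it suffices to show that

$$\frac{R-p}b+\Big(\frac2b-1\Big)\frac{p^2}n\le(1-\eta_1)(q-p)\tag{A.10}$$

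for some constant $\eta_1>0$. Since $j>i_m$, we have $L\le\frac12\log p+O(\log\ell)\le(\frac13+o(1))\ell$.

If $p\le\ell^4$, then $L=O(\log\ell)$ and the left side of (A.10) is $o(\sigma\ell)$. If $p>\ell^4$, then $q-p\sim2\sqrt{p\ell}$ and $p^2/n=\tau_n\sqrt{p\ell}$. By (A.6), the left side of (A.10) divided by $\sqrt{p\ell}$ is at most

$$\frac2{\sqrt3}+\tau_n+o(1)\quad\text{if }j\le n/\ell^9,\qquad\qquad\frac{\tau_n}{1-2\varepsilon}+o(1)\quad\text{if }j>n/\ell^9.$$

By assumption, both have limit superior below 2. This proves (A.10).

*Step 5: Conclusion.* Let $X^\circ=\{x\in X:|x|^2\le q\}$. By (A.3) and (A.5), whp $X^*=X^\circ$. Hence $P(X^*=X)\to1-\alpha$.

The number $r=n-|X^\circ|$ is binomial with bounded mean. Given $r$, the sample $X^\circ$ is a normal sample of size $n-r$ conditioned on $\max|x|^2\le q$, an event of probability at least $1-\alpha$. Apply Step 4 and (A.3) at size $n-r$, where $q_{n-r}=q+o(\sigma)$, and let $\delta\downarrow0$. This shows that $X^\circ$ is homogeneous whp.

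By (2), (A.3), and (A.5), whp every $x\in X\setminus X^\circ$ has $h_{X^\circ}(x)\ge h_{X\setminus x}(x)>\theta_{n-r}$. Now apply (A.1) and stability to $X^\circ$, with added points $(X\setminus X^\circ)\cup Y$. ∎

### Proof of Theorem 3

Take $\mu=0$ and $\Sigma=I$, and keep the notation of Step 2. Passing to subsequences, assume that $\tau_n\to\tau\in(\tau^*,\infty]$. Fix positive integers $r\ge2$ and $d$, and put $j=rp$.

*Step 1: The coupling.* Let $\varrho_1\ge\dots\ge\varrho_n$ be the ordered norms of $n$ standard normal vectors. Let $\xi_1,\dots,\xi_n$ be further independent standard normal vectors. The points $\varrho_v\xi_v/|\xi_v|$ form a normal sample.

Arrange $\xi_1,\dots,\xi_{dj}$ as the rows of $j\times p$ matrices $\Xi_1^0,\dots,\Xi_d^0$. Write each as $\Xi_s^0=O\Lambda^{1/2}U^T$. Here $O$ is a uniform $p$-frame, $U$ is a uniform orthogonal matrix, $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_p)$, and the three are independent. Put

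$$\Xi_s^1=O\Lambda^{1/2}\Pi U^T,$$

where $\Pi$ is the permutation matrix that reverses the coordinates. Since $U\Pi$ is again uniform, $\Xi^1_s$ is also a standard normal matrix.

For $u\in\{0,1\}^d$, build the sample $X^u$ as above, using $\Xi_s^{u_s}$ in block $s$. Each $X^u$ has the law of $X$.

The matrix $\Xi_s^0(\Xi_s^1)^T$ is symmetric, and its $v$th row has squared norm $\sum_kO_{vk}^2\lambda_k\lambda_{p+1-k}$. A row of $O$ consists of $p$ coordinates of a uniform unit vector in $\mathbb R^j$, and $\lambda_1=O(p)$ whp. So whp all these squared norms equal $j^{-1}\sum_k\lambda_k\lambda_{p+1-k}+o(p^2)$.

The empirical law of the $\lambda_k/j$ converges to the law of Marchenko and Pastur (1967) with mean 1 and variance $1/r$. Let $\psi_r$ be the quantile function of the standardized limit law. The squared row norms are then

$$jp-\omega_rp^2+o(p^2),\qquad\omega_r=-\int_0^1\psi_r(y)\psi_r(1-y)\,dy.\tag{A.11}$$

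As $r\to\infty$, the standardized laws have uniformly bounded support and converge to the semicircle law, which is symmetric. Hence $\omega_r\to1$. Choose $r$ with $\omega_r\tau>\tau^*$.

*Step 2: Each sample rejects the others.* Let $A=X^u$ and $B=X^{u'}$ with $u\ne u'$. Let $x\in A\setminus B$ lie in block $s$, with underlying normal vector $\xi$. Put $w=M_{A\setminus x}^{-1}z$. From $h_B(x)\ge2w^Tz-w^TM_Bw$, we get

$$h_B(x)\ge h_{A\setminus x}(x)+\sum_{x'\in(A\setminus B)\setminus x}(w^Tz')^2-\sum_{x'\in B\setminus A}(w^Tz')^2.\tag{A.12}$$

The following hold whp, uniformly in $x$:

- $|nw-z|=o(\sqrt p)$, because $\|M_{A\setminus x}/n-I\|_{op}=o(1)$;
- every block has operator norm $O(\sqrt p)$;
- all factors $\varrho_v/|\xi_v|$ are $1+o(1)$, also in the reversed blocks.

So the contribution of a block to either sum in (A.12), multiplied by $n^2$, is $\sum(\xi^T\xi')^2+o(p^2)$, where $\xi'$ runs over the rows concerned.

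For every block other than $s$, and for block $s$ in the first sum, these rows are independent of $\xi$. The contribution is then $|\xi|^2$ times a $\chi^2_j$ or $\chi^2_{j-1}$ variable, up to $o(p^2)$, and so equals $jp+o(p^2)$. For block $s$ in the second sum, it is given by (A.11). Thus

$$nh_B(x)\ge nh_{A\setminus x}(x)+(\omega_r-o(1))p^2/n.$$

Here $\Delta+\sigma=o(p^2/n)$, so (A.4) yields

$$n\{h_B(x)-\theta_n\}\ge(\omega_r-o(1))\tau_n\sqrt{p\ell}-(1+o(1))(q-\varrho_{dj}^2)_+.$$

If $\tau<\infty$, then $\log\{n/(2dj)\}\sim\ell/3$. Whp $\varrho^2_{dj}$ exceeds $\chi^2_{p;1-2dj/n}$, so (A.2) gives $q-\varrho_{dj}^2\le(\tau^*+o(1))\sqrt{p\ell}$. If $\tau=\infty$, it is enough that whp $\varrho_{dj}^2\ge p$, which holds because $dj=o(n)$.

In both cases the right side is positive. Hence whp

$$X^u\setminus X^{u'}\subset W(X^{u'})\quad\text{for all }u\ne u'.\tag{A.13}$$

*Step 3: Counting.* Say that the rule *succeeds* at $X$ if it misclassifies fewer than $p$ observations for every $Y\subset W(X)$ with $|Y|\le k_n$. For large $n$, we have $dj\le k_n$.

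On the event (A.13), the union of $X^u$ and $X^{u'}$, with shared observations counted once, is an admissible contamination of both samples. The two correct classifications differ in at least $2j\ge2p$ observations. So the rule succeeds at no more than one of the $2^d$ samples.

Since they all have the same law, the probability of success is at most $2^{-d}+o(1)$. As $d$ is arbitrary, it tends to 0. ∎

### Proof of Theorem 4

Suppose the assertion fails along a sequence of samples $Y$. Along a subsequence, each added point either stays bounded or tends to infinity. Let $Z=A_0\cup Y$, and let $Z'$ consist of $A_0$ and the bounded points. The assumption gives $k\le K_\varepsilon(n)$, so $|Z\setminus Z'|\le K_\varepsilon(|Z'|)$.

Consider any $A\subseteq Z'$ with $|Z\setminus A|\le K_\varepsilon(|A|)$. Then $|A|\ge(1-\varepsilon)(N-1)$, and every split of $A$ has $|C|\ge(1-2\varepsilon)N-2\ge k+p+1$. So $C$ contains $p+1$ points of $A_0$, and $M_C^{-1}$ stays bounded. Hence $\gamma(A)$, both thresholds, and $E(A)$ stay bounded.

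In particular, $Z'$ is eventually a closed part of $Z$. Then $A(Z)\subseteq Z'$, so $E(A(Z))$ stays bounded, a contradiction. ∎
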